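# Self-Tuned KF-CS: Global Convergence of Covariance Matching under Isotropic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman filter (KF) can estimate its process-noise covariance from its own corrections and feed the estimate back. This is the covariance matching rule of Sage–Husa and Myers–Tapley, whose convergence is a long-standing question. A version of it was proposed, without analysis, for Kalman filtered compressive sensing (KF-CS).

We prove that the closed loop converges almost surely, without projection or resetting, when the state transition is $\rho I$. We assume a fixed measurement matrix $A$, known observation-noise covariance, and noises with all moments finite. The unknown covariance $Q_*$ may be full, diagonal or scalar, and the estimates satisfy $AQ_tA'\to AQ_*A'$. For $|\rho|<1$, $Q_*$ may be singular; for $\rho=1$ we need $AQ_*A'$ nonsingular. The key is that the mean update is an exact gradient flow.

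For $|\rho|<1$, the diagonal rule therefore approaches the genie-aided KF of a sparse signal with no $\ell_1$ step, provided $AQ_*A'$ determines $Q_*$. Under the same conditions, a fading-memory version tracks continual additions and deletions. For every stable transition matrix that is not a multiple of $I$, some sensor gives the full rule suboptimal equilibria.

### A. Notation and Problem Definition

A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle X,Y\rangle=\operatorname{tr}(X'Y)$. Symmetric matrices are compared in the semidefinite order. For an index set $N$, $A_N$ consists of the columns $a_i$, $i\in N$, and $I_N$ is the coordinate projection onto $N$. Positive constants $c,C$ may change from line to line.

The observations are
$$y_t=Ax_t+w_t, \tag{1}$$
where $A$ is $n\times m$ with no zero column. The $w_t$ are i.i.d. and independent of the signal. They have mean zero, a known nonsingular covariance and all moments finite.

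We whiten the noise and discard the part of $y_t$ orthogonal to the range of $A$. Neither step changes a KF. Thus $\mathbb E[w_tw_t']=I$ and $\operatorname{rank}A=n$. In particular, a matrix with independent columns becomes invertible.

The stability theorem of [1] compares KF-CS with a genie-aided KF and assumes that the signal variance is known. For an unknown variance, equation (17) of [1] averages the squared increments of the filter's own output. This creates a feedback loop. A small estimate gives a small gain, which gives small increments, which may lower the estimate again. We ask whether such a loop finds the true covariance, and whether it can also find the support.

*Definition 1 (Pattern):* The full, diagonal and scalar patterns are the spaces of symmetric matrices, diagonal matrices and multiples of $I$. The orthogonal projection $\mathcal E$ onto the pattern sends $X$ to $X$, $\operatorname{diag}X$ and $(\operatorname{tr}X/m)I$ respectively. It preserves the trace, and
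$$\mathcal E(QXQ)=Q\,\mathcal E(X)\,Q\ \text{ for $Q$ in the pattern},\qquad \mathcal E(X)\ge X/m\ \text{ for }X\ge0. \tag{2}$$

*Definition 2 (Identifiable):* A diagonal $Q_*\ge0$ is identifiable if no other diagonal $Q\ge 0$ satisfies $AQA'=AQ_*A'$.

## I. Self-Tuned Kalman Filter

### A. Signal Model

***Signal Model** 1:* Let $-1<\rho\le1$ and $x_t=\rho x_{t-1}+\nu_t$. The $\nu_t$ are i.i.d., with mean zero, covariance $Q_*$ and all moments finite. The initial state and the initial data of all filters are independent of the noises.

A sparse signal with support $N$ corresponds to a diagonal $Q_*$ that vanishes outside $N$. In the notation of [1], $\rho=1-\lambda_{cor}$.

### B. Genie-Aided Kalman Filter

Given covariances $Q_t$, the KF is
$$\begin{aligned}
P_{t|t-1}&=\rho^2P_{t-1}+Q_t,& \Omega_t&=I+AP_{t|t-1}A',& K_t&=P_{t|t-1}A'\Omega_t^{-1},\\
e_t&=y_t-\rho A\hat x_{t-1},& u_t&=K_te_t,& \hat x_t&=\rho\hat x_{t-1}+u_t,\\
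P_t&=P_{t|t-1}-K_t\Omega_tK_t'.
\end{aligned}\tag{3}$$
The genie-aided KF uses $Q_t=Q_*$, with any initial condition. Its variables carry the superscript $\circ$. We write
$$\Sigma_t=AQ_tA',\qquad \Sigma_*=AQ_*A',\qquad E_t=\Sigma_*-\Sigma_t,\qquad \mathrm{diff}_t=\hat x_t-\hat x_t^\circ .$$

### C. Covariance Matching

***Self-Tuned KF Algorithm** 1:* Fix a pattern and $\theta\in\{0,1\}$.

1) Initialization. Choose $\hat x_0$, $P_0\ge0$, $t_0>0$, and $Z_0$ in the pattern with $Z_0>\theta\,\mathcal E(P_0)$.
2) For $t\ge1$, set $Q_t=Z_{t-1}/(t_0+t-1)$, run (3), and set
$$Z_t=Z_{t-1}+\mathcal E\big(u_tu_t'+\theta(P_t-\rho^2P_{t-1})\big). \tag{4}$$

For $\theta=1$ this is the process-covariance rule of [2], [3] with known zero means. For $\theta=0$ it is the growing-window form of the rule in [4]. With the scalar pattern and $\rho=1$, the latter is the rule of [1]. Summing (4) and using (2) gives
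$$Z_t\ge cI+\frac1m\sum_{j\le t}u_ju_j', \tag{5}$$
so $Q_t\ge (c/t)I$ and the algorithm is well defined.

## II. Self-Tuned Kalman Filter With Changing Support

### A. Signal Model and Genie

***Signal Model** 2:* Let $|\rho|<1$, $x_0=0$ and $x_t=\rho I_{N_t}x_{t-1}+\nu_t$.

1) The $\nu_t$ are independent and have mean zero. Each of their moments is bounded uniformly in $t$.
2) Their covariances $Q_{*,t}$ are diagonal, with support $N_t$.
3) We call $t$ a change time if $t=1$ or $Q_{*,t}\ne Q_{*,t-1}$. There are $\ell_T$ change times in $[1,T]$.

Any number of indices may enter or leave at once. Random supports that are independent of the driving noises, as in Signal Model 2 of [1], are covered by conditioning on them.

Here the genie is the KF with transition $\rho I_{N_t}$, covariances $Q_{*,t}$ and zero initial data. We put $\Sigma_{*,t}=AQ_{*,t}A'$ and $E_t=\Sigma_{*,t}-\Sigma_t$.

### B. Fading Memory

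***Self-Tuned KF Algorithm** 2:* Fix $\gamma\in(0,1)$.

1) Initialization. Set $\hat x_0=0$ and $Q_1=I$. Let $P_0$ be the steady-state value of $P_t$ for $Q_t\equiv I$.
2) For $t\ge1$, run (3) and set
$$Q_{t+1}=(1-\gamma)Q_t+\gamma\operatorname{diag}\big(u_tu_t'+P_t-\rho^2P_{t-1}\big)+\gamma^3I. \tag{6}$$

The last term lets an inactive coordinate become active again quickly.

## III. Self-Tuned KF Error Stability

### A. The Stability Result

We first identify the mean dynamics. For $\sigma>-(1-|\rho|)^2$, let $\omega(\sigma)$ be the root $\omega>|\rho|$ of
$$\omega+\rho^2/\omega=1+\rho^2+\sigma.$$
Let $\psi=1/(\omega-\rho^2)$, and let $\varphi$ be an antiderivative of $-\sigma\,d\psi/d\sigma$. For $\Omega>|\rho|I$ define
$$G_\Omega(H)=\sum_{j\ge0}\rho^{2j}D_jHD_j,\qquad D_j=\Omega^{-j}(\Omega-\rho^2I)^{-1}. \tag{7}$$
This operator on symmetric matrices is self-adjoint and positive definite.

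As Lemma 4 will make precise, the mean direction of the update at $Q$ is $Q\,\mathcal E\big(A'G_{\omega(\Sigma)}(\Sigma_*-\Sigma)A\big)Q$, where $\Sigma=AQA'$. The first lemma shows that this is a gradient direction.

*Lemma 1 (Potential):* On $\mathcal D=\{\Sigma>-(1-|\rho|)^2I\}$ let $J(\Sigma)=\operatorname{tr}\varphi(\Sigma)+\operatorname{tr}(\Sigma_*\psi(\Sigma))$. Then $J$ is smooth and
$$\nabla J(\Sigma)=-G_{\omega(\Sigma)}(\Sigma_*-\Sigma). \tag{8}$$
If $\Sigma_*\in\mathcal D$, it is the unique minimizer of $J$.

The proof is in Appendix B. For $\rho=0$, $J$ is the Gaussian likelihood contrast. For $\rho=1$ it is $\log\det\Omega+\operatorname{tr}(\Sigma_*(\Omega-I)^{-1})$ with $\Omega=\omega(\Sigma)$, up to a constant.

Descent alone is not enough, because the update vanishes along any direction in which $Q$ vanishes. The second lemma prevents the filter from collapsing in this way.

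*Lemma 2 (No collapse):*

1) Under Signal Model 1 with $\rho=1$ and $\Sigma_*>0$, Algorithm 1 satisfies $\inf_t\lambda_{\min}(\Sigma_t)>0$ almost surely (a.s.).
2) For $|\rho|<1$ there are $\gamma_0,c>0$, depending only on $A$ and $\rho$, such that Algorithm 2 with $\gamma\le\gamma_0$ always satisfies $Q_t\ge c\gamma I$ and $Q_{t+1}\ge Q_t/2$.

The proof is in Appendix C. To obtain the main result we use a second function, $\log\det Q+\operatorname{tr}(Q_*Q^{-1})$. It forces $\Sigma_t$ to approach $\Sigma_*$ along a subsequence, and $J$ then keeps it there.

*Theorem 1 (Global convergence):* Assume (1) and Signal Model 1, with $Q_*$ in the pattern used by Algorithm 1. Suppose that one of the following holds:

- (a) $|\rho|<1$ and $\theta=1$;
- (b) $\rho=1$, $\theta=1$ and $\Sigma_*>0$;
- (c) $\rho=1$, $\theta=0$, $\Sigma_*>0$ and $A$ is invertible.

Then, from every initialization allowed in Algorithm 1,
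$$AQ_tA'\to AQ_*A'\ \text{ a.s.},\qquad A\,\mathrm{diff}_t\to0\ \text{ in probability}.$$

The proof is in Appendices D and E.

### B. Sparse Signals

We first apply the theorem to KF-CS itself (Kf-CS Algorithm 2 of [1], without deletion). That algorithm runs a KF on its support estimate $\hat N_{t-1}$ and solves the $\ell_1$ problem with noise bound $\xi$ on the residual. It adds the solution to the KF estimate and admits every index whose magnitude exceeds $\alpha$. It restarts from least squares when the support estimate grows.

*Corollary 1 (KF-CS with unknown variance):* Assume, in the units of [1], that:

1) the signal is a Gaussian random walk with increment variance $\sigma_{sys}^2>0$, on a support that grows at finitely many fixed times to size at most $S_{\max}$;
2) the restricted isometry constant satisfies $\delta_{2S_{\max}}<\sqrt2-1$, and $\|w_t\|\le\xi$;
3) $\hat N_0=N_0\neq\emptyset$ and $\alpha=C_1\xi$, with $C_1$ as in Fact 5 of Appendix A.

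Take any $c_0>0$ and run KF-CS with $\sigma^2_{sys}$ replaced by
$$\hat\sigma^2_{t+1}=\frac{c_0+\sum_{j\le t}\|(\hat x_j-\hat x_{j-1})_{\hat N_{j-1}}\|^2}{1+\sum_{j\le t}|\hat N_{j-1}|}.$$
Then $\hat\sigma_t^2\to\sigma^2_{sys}$ a.s., and $\mathrm{diff}_t\to0$ in probability.

When $|\rho|<1$, the $\ell_1$ step and the threshold can be removed.

*Corollary 2 (No CS step):* Assume Signal Model 1 with $|\rho|<1$ and diagonal $Q_*$. Run Algorithm 1 on all $m$ coordinates, with the diagonal pattern and $\theta=1$.

1) If $Q_*$ is identifiable, then $Q_t\to Q_*$ a.s. and $\mathrm{diff}_t\to0$ in probability.
2) If also $\rho\ne0$ and $Q_*\ne0$, then $\rho$ need not be known. At time $t$ it may be replaced by $\rho_t=\sum_{3\le j<t}y_j'y_{j-2}\big/\sum_{3\le j<t}y_{j-1}'y_{j-2}$, clipped to $[-1,1]$ and set to zero when undefined.
3) Suppose $Q_*$ is not identifiable, the noises are Gaussian, and the signal and genie have zero initial data. Then there is a second diagonal covariance such that no estimator has $\mathrm{diff}_t\to0$ in probability under both.

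*Remark 1:* Every $Q_*$ whose support $N$ has size at most $S$ is identifiable in each of the following cases.

- Every $S+1$ columns of $A$ are independent, which is generic for $n=S+1$. The range of $AQA'$ then forces the support of $Q$ into $N$, and $A_N$ is injective.
- The matrices $a_ia_i'$ are independent, which is generic for $m\le n(n+1)/2$.
- $A$ is a nested array [5], which has at most $4\lceil\sqrt S\rceil$ rows for any $m$. Put $p=\lceil\sqrt S\rceil$ and take distinct angles $\vartheta_i$. Let $a_i$ list $\cos k\vartheta_i$ and $\sin k\vartheta_i$ for $k\in\{0,\dots,p-1\}\cup\{p,2p,\dots,p^2\}$. Then $AQA'$ determines $\sum_iQ_{ii}f(\vartheta_i)$ for every trigonometric polynomial $f$ of degree at most $S$. The choice $f=\prod_{j\in N}(1-\cos(\vartheta-\vartheta_j))$ forces the support into $N$. Omitting one factor determines each remaining entry.

The same loop follows a support that never stops changing.

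*Theorem 2 (Additions and deletions):* Assume (1) and Signal Model 2. There is a constant $C$, depending only on $A$, $\rho$ and the moment bounds, such that Algorithm 2 with $\gamma\le\gamma_0$ satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|A\,\mathrm{diff}_t\|^2\le C\Big(\gamma+\frac{\ell_T}{\gamma^2T}\Big)\qquad\text{for all }T\ge1. \tag{9}$$
If every $Q_{*,t}$ is identifiable, the same bound holds for $\mathrm{diff}_t$ itself.

The proofs of Theorem 2 and the corollaries are in Appendices F and G. If a fraction $p\le\gamma_0^3$ of the times are change times, the choice $\gamma=p^{1/3}$ gives a gap of $O(p^{1/3})$.

### C. Other Dynamics

For a general transition matrix $F$, replace $\rho\hat x$ by $F\hat x$ and $\rho^2P$ by $FPF'$. Call $Q$ an *equilibrium* if the steady-state filter tuned to $Q$ has exactly the innovation covariance that it predicts. The mean update of the $\theta=1$ rule vanishes at such a $Q$.

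*Proposition 1:* Let $F$ have spectral radius less than one, and suppose it is not a multiple of $I$. Then there is a one-row $A$ with the following property. Arbitrarily close to every $Q_*>0$ there are equilibria $Q>0$ whose mean squared error in predicting $y_t$ is strictly larger than the genie's.

The proof is in Appendix H. It also gives an example in which the algorithm fails on every sample path.

### D. Discussion

Covariance matching is one of the four classical approaches surveyed by Mehra [6]. Zhang et al. [7] note that its convergence had not been proved. Pezzella et al. [8] study limits and equilibria of a corrected diagonal rule for a single-output model.

Consistency is known for other methods. Moghe, Akella and Zanetti [9] use measurement statistics that do not depend on the filter, and Simpson and Diehl [10] treat batch prediction-error estimates of the gain. Neither involves the feedback in (4). To our knowledge, Theorem 1 is the first global convergence theorem for this matrix-valued loop with $\rho\neq0$.

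For $\rho=0$, the diagonal rule is an online form of sparse Bayesian learning [11], and Joseph and Murthy [12] analyze online sparse Bayesian learning for such uncorrelated signals. That covariances can identify more than $n$ active coordinates is known from array processing [5]. The stability results of [1], [13] need bounded noise, restricted isometry and thresholds. Corollary 2 and Theorem 2 need none of these, but they require $|\rho|<1$.

Our averaging step is the Poisson-equation method of [14]. The log-determinant function is a standard Bregman potential, and the use of a floor for tracking follows Herbster and Warmuth [15]. The new ingredients are the gradient identity (8), the no-collapse argument, and the joint use of two potentials to reach a singular limit.

The results have limits. Theorem 1 gives no rate and excludes $\rho=1$ with singular $\Sigma_*$. The constant in (9) may depend badly on $A$, and we do not claim that the exponent $1/3$ is optimal. When $n$ is smaller than the support size, the genie's own error can be large.

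## Appendix

### A. Some Definitions and Useful Theorems

*Fact 1 [16]:* If $M$ has full row rank, then $DM'(MDM')^{-1}$ is bounded uniformly over diagonal $D>0$. Taking $M=[A\ I]$ shows that $QA'(I+AQA')^{-1}$ is bounded uniformly over diagonal $Q>0$.

*Fact 2 [17]:* For each matrix $M$ there is a $C$ such that, for all vectors $q,q_*\ge0$, the distance from $q$ to $\{z\ge0:Mz=Mq_*\}$ is at most $C\|M(q-q_*)\|$. Hence $\|Q-Q_*\|\le C\|A(Q-Q_*)A'\|$ for diagonal $Q\ge0$ and identifiable $Q_*$, with $C$ depending only on $A$.

*Fact 3 [18, Ch. 2]:* Let a martingale have conditional increment variances $v_t$. It converges a.s. on $\{\sum v_t<\infty\}$. At time $T$ it is a.s. $O((1+\sum_{t\le T}v_t)^{3/5})$.

*Fact 4 [19, Theorem V.3.3]:* In an eigenbasis of $\Sigma$, the derivative of a smooth matrix function $f(\Sigma)$ multiplies entry $(i,j)$ by the divided difference $(f(\sigma_i)-f(\sigma_j))/(\sigma_i-\sigma_j)$. For equal eigenvalues this means the derivative of $f$.

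*Fact 5 [20]:* Let $\delta_{2S}<\sqrt2-1$, let $x$ be $S$-sparse, and let $\|y-Ax\|\le\xi$. Then any minimizer of $\|z\|_1$ subject to $\|y-Az\|\le\xi$ is within $C_1\xi$ of $x$, where $C_1$ depends only on $\delta_{2S}$.

**Filter identities.** Let $B_t=\Omega_t^{-1}$ and $X_t=e_te_t'-\Omega_t$. From (3), $P_tA'=K_t$, $AK_t=I-B_t$ and $A\hat x_t=y_t-B_te_t$. Therefore
$$\Omega_{t+1}=I+\Sigma_{t+1}+\rho^2(I-B_t), \tag{10}$$
$$K_{t+1}\Omega_{t+1}=\rho^2K_t+Q_{t+1}A', \tag{11}$$
$$e_{t+1}=\rho B_te_t+y_{t+1}-\rho y_t. \tag{12}$$
Put $\gamma_t=1/(t_0+t)$ for Algorithm 1 and $\gamma_t=\gamma$ for Algorithm 2. Since $P_t-\rho^2P_{t-1}=Q_t-K_t\Omega_tK_t'$,
$$Q_{t+1}-Q_t=\gamma_t\big(\mathcal E(K_tX_tK_t')+R_t\big). \tag{13}$$
Here $R_t=0$ in cases (a) and (b), $R_t=-\mathcal E(P_t-P_{t-1})$ in case (c), and $R_t=\gamma^2I$ for Algorithm 2.

For the full pattern, $(A\hat x_t,AP_tA',AZ_tA')$ is Algorithm 1 applied to the signal $Ax_t$ with measurement matrix $I$. The genie reduces in the same way. So for that pattern we take $A=I$.

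**Conventions.** Let $\mathcal F_t$ be generated by the initial data and the noises up to time $t$. Then $Q_t$, $\Omega_t$ and $K_t$ are $\mathcal F_{t-1}$-measurable. In Signal Model 1 we condition on the initial data, put $Q_{*,t}=Q_*$, and call $t=1$ the only change time.

To treat both theorems together, we give $Y_t=\tilde O(a_t)$ two readings.

- For Theorem 1 it means that a.s. $\|Y_t\|=O(t^\epsilon a_t)$ for every $\epsilon>0$. Constants may depend on the sample path.
- For Theorem 2 it means that every $L^p$ norm of $Y_t$ is at most $C_pa_t$. Constants are deterministic and do not depend on $t$ or $\gamma$.

Both readings respect sums and products. Let $\beta<1$ and $a_t\in\{1,\gamma_t\}$. In both readings, $0\le z_{t+1}\le\beta z_t+\tilde O(a_t)$ implies $z_t=\tilde O(a_t)$, provided in the second that the initial term obeys this bound. For Algorithm 2 we set $(Q_0,\Omega_0,K_0)=(Q_1,\Omega_1,K_1)$. Then (10) and (11) also hold at $t=0$, and the increments start at zero.

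### B. Proof of Lemma 1

The function $\omega+\rho^2/\omega$ has positive derivative for $\omega>|\rho|$, so $\omega,\psi,\varphi$ are analytic. Let $\sigma_i$ be the eigenvalues of $\Sigma$ and $\omega_i=\omega(\sigma_i)$. Then $\sigma_i-\sigma_j=(\omega_i-\omega_j)(1-\rho^2/(\omega_i\omega_j))$, and hence
$$-\frac{\psi(\sigma_i)-\psi(\sigma_j)}{\sigma_i-\sigma_j}=\frac1{(\omega_i-\rho^2)(\omega_j-\rho^2)\big(1-\rho^2/(\omega_i\omega_j)\big)}.$$
Summing the geometric series in (7) shows that $G=G_{\omega(\Sigma)}$ multiplies entry $(i,j)$ by exactly this number.

By Fact 4, $\nabla\operatorname{tr}(\Sigma_*\psi(\Sigma))=-G(\Sigma_*)$. The case $i=j$ gives $\nabla\operatorname{tr}\varphi(\Sigma)=G(\Sigma)$. This proves (8).

Finally, let $H=\Sigma-\Sigma_*\ne0$. For $0<r\le1$,
$$\frac{d}{dr}J(\Sigma_*+rH)=r\langle H,G_{\omega(\Sigma_*+rH)}(H)\rangle>0.\qquad∎$$

### C. Proof of Lemma 2

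**Part 1.** The idea is that a filter which follows a random walk must itself move. Let $\mu_t=\min\{1,\min_{j\le t}\lambda_{\min}(\Sigma_j)\}$. By (5), $\mu_t\ge c/t$.

*The gain.* Put $p_t=\lambda_{\min}(\Omega_t)-1$. By (10), $p_{t+1}\ge\mu_{t+1}+p_t/(1+p_t)$. We claim that $p_t\ge\sqrt{\mu_1\mu_t}$, which holds at $t=1$. If it holds at $t$, then $a=\sqrt{\mu_1\mu_{t+1}}\le p_t$, and $p_{t+1}\ge\mu_{t+1}+a-a^2\ge a$. Thus $\|B_t\|\le1-\kappa_t$, where $\kappa_t=\sqrt{\mu_1\mu_t}/2$ is nonincreasing and at least $ct^{-1/2}$.

*The tracking error.* Let $\varepsilon_t=A(x_t-\hat x_t)$ and $H_T=\sum_{t\le T}\|\varepsilon_{t-1}\|^2$. Then
$$\varepsilon_t=B_t\varepsilon_{t-1}+\eta_t,\qquad \eta_t=B_tA\nu_t-(I-B_t)w_t .$$
The $\eta_t$ are martingale differences with $\|\eta_t\|\le\|A\nu_t\|+\|w_t\|$. Square, sum, and apply Fact 3 and the strong law:
$$\kappa_TH_T\le CT+C(1+H_T)^{3/5}.$$
Since $\kappa_T\ge cT^{-1/2}$, this gives $H_T=O(T^{3/2})$. The last term is then $o(T)$, so $H_T\le CT/\kappa_T$.

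*The movement.* Choose $T_1\in[T/2,T-1]$ with $\|\varepsilon_{T_1}\|^2=O(\sqrt T)$. Put $\varepsilon_t^-=\varepsilon_{t-1}+A\nu_t$, so that $\varepsilon_t=\varepsilon^-_t-Au_t$. For every unit vector $v$,
$$2(v'\varepsilon_t^-)(v'Au_t)\ge(v'\varepsilon_{t-1})^2-(v'\varepsilon_t)^2+2v'\varepsilon_{t-1}\nu_t'A'v+(v'A\nu_t)^2 .$$
Sum over $t\le T_1$. The matrix $\sum\varepsilon_{t-1}\nu_t'$ is $o(T)$ by Fact 3, and $\Sigma_*>0$. So for large $T$ the right side sums to at least $cT$, uniformly in $v$. Also $\sum_{t\le T}\|\varepsilon^-_t\|^2\le CT/\kappa_T$. Cauchy–Schwarz gives
$$\sum_{t\le T}(v'Au_t)^2\ge cT\kappa_T.$$
By (5), $\lambda_{\min}(\Sigma_{T+1})\ge c\sqrt{\mu_T}$ for all large $T$. Hence $\mu_{T+1}\ge\min\{\mu_T,c^2\}$ for all large $T$, and $\inf\mu_T>0$.

**Part 2.** Fix a coordinate $i$. Let $q_t=(Q_t)_{ii}$, with $q_t=1$ for $t\le1$. Let $k_t$ be row $i$ of $K_t$, and put $z_t=\sum_{j\ge0}\rho^{2j}q_{t-j}$.

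As long as $Q_1,\dots,Q_t>0$, equations (3) and (11) give $(P_{t|t-1})_{ii}\le z_t$ and $\|k_t\Omega_t\|\le\|A\|z_t$. Since $K_t\Omega_tK_t'\le P_{t|t-1}$ and $\Omega_t\ge I$, (13) gives
$$q_{t+1}\ge q_t-\gamma\min\{z_t,\|A\|^2z_t^2\}+\gamma^3 .$$

Let $C_0=2/(1-\rho^2)$. We show by induction, for all coordinates together, that $0<z_t\le C_0q_t$. This holds at $t=1$. If it holds at $t$, then $q_{t+1}\ge(1-C_0\gamma)q_t\ge q_t/2$ for small $\gamma$. Moreover,
$$z_{t+1}\le\Big(\frac{\rho^2C_0}{1-C_0\gamma}+1\Big)q_{t+1}\le C_0q_{t+1}$$
for small $\gamma$, because $\rho^2C_0+1=C_0-1$.

It follows that $q_t$ cannot decrease when $q_t\le\gamma/(C_0\|A\|)$, and otherwise it at most halves. So $q_t\ge c\gamma$. ∎

### D. Three Lemmas on the Closed Loop

Assume the hypotheses of either theorem. By Lemma 2 there is a $\beta\in(0,1)$ with $\|\rho B_t\|\le\beta$ and $\|\rho B_t^\circ\|\le\beta$ for all $t$. When $|\rho|<1$ we take $\beta=(1+|\rho|)/2$.

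Put $\Psi_t=(\Omega_t-\rho^2I)^{-1}$ and $G_t=G_{\Omega_t}$. Then $B_t,\Psi_t,G_t$ are bounded, and their increments are at most $C\|\Omega_{t+1}-\Omega_t\|$. Define
$$L_t=Q_t^{-1}K_t,\qquad W_t=\mathcal E(L_tX_tL_t')+Q_t^{-1}R_tQ_t^{-1}.$$
By (2) and (13), $Q_{t+1}-Q_t=\gamma_tQ_tW_tQ_t$.

*Lemma 3 (Slow variation):* The gain $K_t$ is bounded, and $e_t,Q_t,\Omega_t,W_t$ are $\tilde O(1)$. The increments of $Q_t$ and $\Omega_t$ are $\tilde O(\gamma_t)$. Moreover,
$$L_t=A'\Psi_t+\tilde O(\gamma_t),\qquad Q_{t+1}^{-1}-Q_t^{-1}=-\gamma_tW_t+\tilde O(\gamma_t^2).$$
Under Theorem 1 we also have $\sup_t\|Q_t\|<\infty$, $Q_t^{-1}=\tilde O(1)$ and $Q_t^{-1}R_tQ_t^{-1}=\tilde O(\gamma_t)$.

*Proof.* **Sizes.** Since $y_{t+1}-\rho y_t=\tilde O(1)$, (12) gives $e_t=\tilde O(1)$. By (10), $\|(I+\Sigma_{t+1})B_{t+1}\|\le2$. So (11) gives
$$\|K_{t+1}\|\le\beta\|K_t\|+2\|Q_{t+1}A'(I+\Sigma_{t+1})^{-1}\|.$$
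The last norm is bounded by Fact 1, or by $1$ for the full pattern. Thus $K_t$ is bounded.

Next,
$$\|A\|^2\operatorname{tr}(K_t\Omega_tK_t')\ge\operatorname{tr}(\Omega_t-2I+B_t)\ge\operatorname{tr}\Sigma_t-n.$$
Also $\operatorname{tr}\Sigma_t\ge c\operatorname{tr}Q_t$, because $A$ has no zero column. Hence, for some $c\in(0,1]$,
$$\operatorname{tr}Q_{t+1}\le(1-c\gamma_t)\operatorname{tr}Q_t+C\gamma_t(1+\|e_t\|^2). \tag{14}$$
In case (c), (14) follows directly from $Q_{t+1}-Q_t=\gamma_t(\mathcal E(u_tu_t')-Q_t)$. In all cases $Q_t,\Omega_t,X_t$ are therefore $\tilde O(1)$, and $Q_{t+1}-Q_t=\tilde O(\gamma_t)$.

Under Theorem 1, (12) and the strong law give $\sum_{j\le t}\|e_j\|^2=O(t)$. Unrolling (14) and summing over dyadic blocks gives
$$\operatorname{tr}Q_{t+1}\le C+Ct^{-c}\sum_{j\le t}j^{c-1}(1+\|e_j\|^2)=O(1).$$

**Increments.** Differencing (10) and (11) gives
$$\Omega_{t+1}-\Omega_t=\Sigma_{t+1}-\Sigma_t+\rho^2B_{t-1}(\Omega_t-\Omega_{t-1})B_t,$$
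$$(K_{t+1}-K_t)\Omega_{t+1}=\rho^2(K_t-K_{t-1})+(Q_{t+1}-Q_t)A'-K_t(\Omega_{t+1}-\Omega_t). \tag{15}$$
So the increments of $\Omega_t$, and then those of $K_t$, are $\tilde O(\gamma_t)$.

**Relative errors.** By (11),
$$L_t=A'\Psi_t-\rho^2Q_t^{-1}(K_t-K_{t-1})\Psi_t. \tag{16}$$
We have $Q_t^{-1}=O(1/\gamma_t)$ by (5) or Lemma 2. Hence $L_t=\tilde O(1)$.

For Algorithm 2, $Q_t^{-1}R_tQ_t^{-1}=\gamma^2Q_t^{-2}$ is bounded. In case (c), $Q_t^{-1}$ is bounded by Lemma 2, and $A(P_t-P_{t-1})A'=B_{t-1}-B_t$. So in that case $Q_t^{-1}R_tQ_t^{-1}=\tilde O(\gamma_t)$. Thus $W_t=\tilde O(1)$ in all cases.

Under Theorem 1 this implies $Q_{t+1}\ge Q_t/2$ for large $t$. For Algorithm 2 that inequality always holds. It gives $Q_tQ_{t+1}^{-1}Q_t\le2Q_t$, so the claimed expansion follows from the identity
$$Q_{t+1}^{-1}-Q_t^{-1}=-\gamma_tW_t+\gamma_t^2W_tQ_tQ_{t+1}^{-1}Q_tW_t .$$
Under Theorem 1, summing the expansion gives $Q_t^{-1}=\tilde O(1)$.

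Finally, put $\Delta_t=Q_t^{-1}(K_{t+1}-K_t)$. The expansion shows that $Q_t^{-1}(K_t-K_{t-1})=\Delta_{t-1}+\tilde O(\gamma_t^2)$. Multiplying (15) on the left by $Q_t^{-1}$ gives $\Delta_t=\rho^2\Delta_{t-1}B_{t+1}+\tilde O(\gamma_t)$. So $\Delta_t=\tilde O(\gamma_t)$, and (16) completes the proof. ∎

*Lemma 4 (Averaging):* Let $Y_t=\tilde O(1)$ be $\mathcal F_{t-1}$-measurable and in the pattern. Suppose $Y_{t+1}-Y_t=\tilde O(\gamma_t)$ unless $t+1$ is a change time. Define $r_t$ by
$$\langle Y_t,\mathcal E(L_tX_tL_t')\rangle=\langle AY_tA',G_t(E_t)\rangle+r_t .$$
Under Theorem 1, $\sum\gamma_tr_t$ converges a.s. Under Theorem 2, $|\sum_{t\le T}\mathbb Er_t|\le C(\gamma T+\ell_T)$.

*Proof.* Let $d_{t+1}=A\nu_{t+1}+w_{t+1}-\rho w_t$ and
$$\Xi_t=\rho B_t(e_td_{t+1}'+\rho I)+\rho(d_{t+1}e_t'+\rho I)B_t+d_{t+1}d_{t+1}'-\Sigma_{*,t+1}-(1+\rho^2)I .$$
The vector $e_t-A\nu_t-w_t$ is $\mathcal F_{t-1}$-measurable and is $\tilde O(1)$. Hence $\mathbb E[\Xi_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\|\Xi_t\|^2\mid\mathcal F_{t-1}]=\tilde O(1)$.

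If $t+1$ is not a change time, then $y_{t+1}-\rho y_t=d_{t+1}$. Equations (10) and (12) then give
$$X_{t+1}=\rho^2B_tX_tB_t+E_{t+1}+\Xi_t .$$
Put $H_t=AY_tA'$ and $\Lambda_t=G_t(H_t)$. By (7), $\Lambda_t-\rho^2B_t\Lambda_tB_t=\Psi_tH_t\Psi_t$. Lemma 3 now gives
$$\begin{aligned}\langle Y_t,L_tX_tL_t'\rangle&=\langle\Lambda_t,X_t-\rho^2B_tX_tB_t\rangle+\tilde O(\gamma_t)\\&=\langle\Lambda_t,X_t-X_{t+1}+E_{t+1}+\Xi_t\rangle+\tilde O(\gamma_t).\end{aligned}$$
Both $\Lambda_t$ and $E_t$ have increments $\tilde O(\gamma_t)$, and $G_t$ is self-adjoint. With $\pi_t=\langle\Lambda_t,X_t\rangle=\tilde O(1)$, we obtain
$$r_t=\pi_t-\pi_{t+1}+\langle\Lambda_t,\Xi_t\rangle+\tilde O(\gamma_t).$$
If $t+1$ is a change time, this holds with remainder $\tilde O(1)$, since every term is $\tilde O(1)$. Taking expectations and summing proves the claim for Theorem 2.

Under Theorem 1, $\sum\gamma_t(\pi_t-\pi_{t+1})$ converges by summation by parts. The even and odd terms of $\sum\gamma_t\langle\Lambda_t,\Xi_t\rangle$ form two martingales with summable conditional variances, so Fact 3 applies. The remainders $\tilde O(t^{-2})$ are summable. ∎

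We record one consequence. Let $V_t(Q)=\log\det Q+\langle Q_{*,t},Q^{-1}\rangle$. Concavity of $\log\det$ and Lemma 3 give
$$V_t(Q_{t+1})-V_t(Q_t)\le\gamma_t\langle Q_t-Q_{*,t},W_t\rangle+\tilde O(\gamma_t^2).$$
The contribution of $R_t$ to the inner product is $\tilde O(\gamma_t)$ under Theorem 1. For Algorithm 2 it is at most $\gamma^2\operatorname{tr}Q_t^{-1}\le C\gamma$.

Apply Lemma 4 with $Y_t=Q_t-Q_{*,t}$, for which $AY_tA'=-E_t$. We have $\langle E_t,G_t(E_t)\rangle\ge\|E_t\|^2/\|\Omega_t\|^2$ and $\|\Omega_t\|\le C+\|E_t\|$. Therefore
$$V_t(Q_{t+1})-V_t(Q_t)\le-c\gamma_t\min\{\|E_t\|^2,1\}+\gamma_tr_t+\tilde O(\gamma_t^2). \tag{17}$$

For the last lemma, fix $b<1$ with $b^2>\beta$, and write $\bar z_t=\sum_{1\le j\le t}b^{t-j}z_j$ for any sequence $z_t$. Put $\zeta_t=1+\|\nu_t\|+\|w_t\|$. At change times let $f_t=1$ and $h_t=\|\mathrm{diff}_t\|$. At other times let $f_t=\min\{\|E_t\|,1\}$ and $h_t=0$.

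*Lemma 5 (Comparison with the genie):* We have $\|A\,\mathrm{diff}_t\|\le C(\bar f_t\bar\zeta_t+\bar h_t)$. If $|\rho|<1$, the pattern is diagonal and every $Q_{*,t}$ is identifiable, then $\|\mathrm{diff}_t\|$ obeys the same bound.

*Proof.* Let $p_t$ be any of $\bar f_t$, $\bar\zeta_t$ and $\bar f_t\bar\zeta_t+\bar h_t$. Then $p_j\le b^{-2(t-j)}p_t$ for $j\le t$. So $z_t\le\beta z_{t-1}+Cp_t$ with $z_0=0$ implies $z_t\le Cp_t$. In particular, (12) gives $\|e_t\|\le C\bar\zeta_t$.

Away from change times the genie also obeys (10)–(12), and subtraction gives
$$\begin{aligned}B_t-B_t^\circ&=B_t\big(E_t+\rho^2(B_{t-1}-B^\circ_{t-1})\big)B_t^\circ,\\ A\,\mathrm{diff}_t&=\rho B_t^\circ A\,\mathrm{diff}_{t-1}+(B_t^\circ-B_t)e_t .\end{aligned}$$
Since always $\|B_t-B_t^\circ\|\le1$, the first line gives $\|B_t-B_t^\circ\|\le C\bar f_t$. The second line, together with the definition of $h_t$ at change times, gives the first claim.

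For $|\rho|<1$, both $K_t$ and $K_t^\circ$ are bounded. Away from change times,
$$\begin{aligned}K_t-K_t^\circ&=\big(\rho^2(K_{t-1}-K^\circ_{t-1})+(Q_t-Q_{*,t})A'\big)B_t+(\rho^2K^\circ_{t-1}+Q_{*,t}A')(B_t-B_t^\circ),\\ \mathrm{diff}_t&=\rho\,\mathrm{diff}_{t-1}+(K_t-K_t^\circ)e_t-\rho K_t^\circ A\,\mathrm{diff}_{t-1}.\end{aligned}$$
Use Fact 2 when $f_t<1$, and boundedness of the gains when $f_t=1$. This gives $\|K_t-K^\circ_t\|\le C\bar f_t$, and the second claim follows. ∎

### E. Proof of Theorem 1

**A subsequence converges.** By Lemma 3,
$$V_T(Q_{T+1})\ge-m\log\|Q_{T+1}^{-1}\|\ge-o(\log T).$$
Summing (17) gives $\sum_{t\le T}\gamma_t\min\{\|E_t\|^2,1\}=o(\log T)$. Since $\sum_{t\le T}\gamma_t\sim\log T$, we get $\liminf\|E_t\|=0$.

**The potential converges.** By Lemmas 2 and 3, $\Sigma_t$ stays in a compact convex subset of $\mathcal D$. By (10),
$$\Omega_t+\rho^2B_t-(1+\rho^2)I=\Sigma_t+\rho^2(B_t-B_{t-1})=\Sigma_t+\tilde O(\gamma_t).$$
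Hence $\Omega_t=\omega(\Sigma_t)+\tilde O(\gamma_t)$, and (8) gives $\nabla J(\Sigma_t)=-G_t(E_t)+\tilde O(\gamma_t)$.

Put $g_t=\mathcal E(A'G_t(E_t)A)$. Taylor's formula gives
$$J(\Sigma_{t+1})-J(\Sigma_t)=-\gamma_t\langle Q_tg_tQ_t,W_t\rangle+\tilde O(\gamma_t^2).$$
By Lemma 3, $Y_t=Q_tg_tQ_t$ satisfies the hypotheses of Lemma 4. For this choice,
$$\langle AY_tA',G_t(E_t)\rangle=\operatorname{tr}(Q_tg_tQ_tg_t)\ge0 .$$
So $J(\Sigma_t)$ is the sum of a nonincreasing sequence and a convergent one. It is bounded, so it converges.

**Conclusion.** The subsequence identifies the limit as $J(\Sigma_*)$. By Lemma 1, every limit point of $\Sigma_t$ therefore equals $\Sigma_*$.

It follows that $\bar f_t\to0$ and $\bar h_t\to0$ a.s. The sequence $\bar\zeta_t$ is bounded in probability. Indeed, $b<1$ a.s., and on each event $\{b\le b_0\}$ with $b_0<1$ it is dominated by a sequence with bounded mean. Lemma 5 gives $A\,\mathrm{diff}_t\to0$ in probability. ∎

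### F. Proof of Theorem 2

By Lemma 2, $V_t(Q_{t+1})\ge m\log(c\gamma)\ge-C/\gamma$. Also, $V_{t+1}(Q_{t+1})-V_t(Q_{t+1})$ is zero unless $t+1$ is a change time, and then it is at most $C/\gamma$. Sum (17), take expectations, use Lemma 4 and divide by $\gamma$:
$$\sum_{t\le T}\mathbb Ef_t^2\le C(\gamma T+\ell_T/\gamma^2). \tag{18}$$
It remains to bound the two terms in Lemma 5.

Since $K_t$ is bounded and $|\rho|<1$, we have $\hat x_t=\tilde O(1)$. The genie's estimate is an orthogonal projection of $x_t$ in $L^2$, so its second moment is bounded too. Hence $\sum_{t\le T}\mathbb E\bar h_t^2\le C\ell_T$.

By Cauchy–Schwarz,
$$\mathbb E(\bar f_t\bar\zeta_t)^2\le C\sum_{j,k\le t}b^{2t-j-k}\,\mathbb E[f_j^2\zeta_k^2].$$
Write $f_j=F_j(Q_j)$, where $F_j$ is deterministic and Lipschitz uniformly in $j$. Let $l=\min\{j,k\}$. The matrix $Q_l$ is independent of $\zeta_k$, and $Q_j-Q_l=\tilde O(|j-k|\gamma)$. Replacing $Q_j$ by $Q_l$, factoring the expectation, and replacing it back gives
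$$\mathbb E[f_j^2\zeta_k^2]\le C\,\mathbb Ef_j^2+C(j-k)^2\gamma^2 .$$
Thus $\sum_{t\le T}\mathbb E(\bar f_t\bar\zeta_t)^2\le C\sum_{t\le T}\mathbb Ef_t^2+C\gamma^2T$. Now (18) and Lemma 5 give both claims. ∎

### G. Proofs of the Corollaries

**Corollary 1.** The detection argument is that of Lemma 1 in [1], and it does not use the variance. Suppose $\hat N_{t-1}\subseteq N_t$. The error of the initial KF estimate is then supported in $N_t$. By Fact 5, the corrected estimate is within $C_1\xi$ of $x_t$. So no false index is added, and an index $i$ is added once $|(x_t)_i|>2C_1\xi$.

A random walk is a.s. unbounded, so $\hat N_t$ eventually equals the final support $N$. Fix a time $\tau$ after the last addition, and condition on $\mathcal F_\tau$. On $\{\hat N_\tau=N\}$, KF-CS continues as Algorithm 1 with matrix $A_N$, the scalar pattern and $\theta=0$. The columns of $A_N$ are independent, so Theorem 1(c) gives both conclusions on this event. These events increase to an event of probability one. ∎

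**Corollary 2.** Part 1 follows from Theorem 1(a), Fact 2 and Lemma 5.

For part 2, the ergodic theorem shows that the denominator of $\rho_t$, divided by $t$, tends to $\rho\operatorname{tr}\Sigma_*/(1-\rho^2)\ne0$. The numerator minus $\rho$ times the denominator is $\sum_{j<t}d_j'y_{j-2}$. Split this sum into even and odd $j$, and apply Fact 3 with weights $j^{-1/2-\epsilon}$ and Kronecker's lemma. The sum is $\tilde O(t^{1/2})$. Hence
$$\rho_t-\rho=\tilde O(t^{-1/2}),\qquad\rho_{t+1}-\rho_t=\tilde O(1/t).$$
Also, $\rho_t$ is $\mathcal F_{t-1}$-measurable, and eventually $|\rho_t|\le\beta$. The earlier proof changes as follows.

- Equations (5) and (13) are unchanged, and (10)–(12) hold with $\rho_{t+1}$ in place of $\rho$.
- The differenced recursions gain the terms $(\rho_{t+1}^2-\rho_t^2)(I-B_t)$ and $(\rho_{t+1}^2-\rho_t^2)K_t$. These are $\tilde O(\gamma_t)$, and the second remains so after multiplication by $Q_t^{-1}$. So Lemma 3 holds with $\rho_t$ in $\Psi_t$.
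- Restoring $\rho$ adds errors $\tilde O(t^{-1/2})$ to $L_t$, to the recursion for $X_t$, and to the formula for $\nabla J(\Sigma_t)$. These are summable against $\gamma_t$, so Lemma 4 and Appendix E still apply.
- The recursions of Lemma 5 gain inputs $\tilde O(t^{-1/2})$, whose effect tends to zero a.s.

For part 3, take a diagonal $Q\ge 0$ with $Q\ne Q_*$ and $AQA'=\Sigma_*$. The observations have the same law under both covariances. By (10) and (12), the two genies have the same $\Omega_t^\circ$ and $e_t^\circ$.

If one estimator approached both genies, their difference would tend to zero in probability. By (3), so would $\Gamma_te_t^\circ$, where $\Gamma_t$ is the difference of their gains. Since $e^\circ_t$ is Gaussian with covariance at least $I$, this forces $\Gamma_t\to0$. Then (11) gives $(Q-Q_*)A'=0$, which is impossible because $A$ has no zero column. ∎

### H. Proof of Proposition 1

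Choose $h\ne0$ that is not an eigenvector of $F'$, and let $A=h'$. Under covariance $Q$, the spectral density of $y_t$ on the unit circle is
$$\Phi_Q(z)=1+h'(zI-F)^{-1}Q(\bar zI-F')^{-1}h .$$
Integrals below are averages over the circle.

The filter tuned to $Q$ whitens $\Phi_Q$. It predicts the innovation variance $\Omega(Q)=\exp\int\log\Phi_Q$, by the Kolmogorov–Szegő formula. Its actual innovation variance is $\Omega(Q)\int\Phi_{Q_*}/\Phi_Q$. So the equilibria are the solutions of $\int\Phi_{Q_*}/\Phi_Q=1$.

At $Q_*$, the derivative of this integral in the direction $I$ is $-\int(\Phi_I-1)/\Phi_{Q_*}<0$. Near $Q_*$, the equilibria therefore form a smooth hypersurface.

The Fourier coefficients of $\Phi_Q$ of orders zero and one are $1+h'Xh$ and $h'FXh$, where $X=FXF'+Q$. The map $Q\mapsto X$ is a linear bijection of symmetric matrices, and $h$, $F'h$ are independent. So $\{Q:\Phi_Q=\Phi_{Q_*}\}$ has codimension at least two.

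Hence there are equilibria $Q>0$ arbitrarily near $Q_*$ with $\Phi_Q\ne\Phi_{Q_*}$. For these, strict Jensen's inequality gives $\int\log(\Phi_{Q_*}/\Phi_Q)<0$. Their prediction error is thus $\Omega(Q)>\Omega(Q_*)$. ∎

*An example of failure on every path.* Take $F=\operatorname{diag}(r,-r)$ with $0<r<1$, and $A=[1\ 1]$. Use the diagonal pattern with $Q_1=I$ and $P_0=0$. Exchanging the two coordinates fixes $A$ and sends $F$ to $-F$. By induction it fixes $P_t$, $K_t$ and $Q_t$, so $Q_t$ is always a multiple of $I$. It cannot converge to $Q_*=\operatorname{diag}(q_1,q_2)$ when $q_1\ne q_2$, although the spectral density $1+q_1|z-r|^{-2}+q_2|z+r|^{-2}$ determines $Q_*$.

## References

[1] "KF-CS: Compressive sensing on Kalman filtered residual," version containing the Kf-ModCS algorithms; see also N. Vaswani, arXiv:0912.1628.

[2] A. P. Sage and G. W. Husa, "Adaptive filtering with unknown prior statistics," *Proc. Joint Automatic Control Conf.*, 1969.

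[3] K. A. Myers and B. D. Tapley, "Adaptive sequential estimation with unknown noise statistics," *IEEE Trans. Automat. Control*, 1976.

[4] A. H. Mohamed and K. P. Schwarz, "Adaptive Kalman filtering for INS/GPS," *J. Geodesy*, 1999.

[5] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, 2010.

[6] R. K. Mehra, "Approaches to adaptive filtering," *IEEE Trans. Automat. Control*, 1972.

[7] L. Zhang, D. Sidoti, A. Bienkowski, K. R. Pattipati, Y. Bar-Shalom and D. L. Kleinman, "On the identification of noise covariances and adaptive Kalman filtering: A new look at a 50 year-old problem," *IEEE Access*, 2020.

[8] M. Pezzella, L. Cimorelli, L. D'Amore and S. Cuomo, "Adaptive Kalman filtering for streamflow models with application to the Camastra basin," arXiv:2611.04922.

[9] R. Moghe, M. R. Akella and R. Zanetti, "Riemannian trust-region based adaptive Kalman filter with unknown noise covariance matrices," arXiv:2104.12035.

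[10] L. Simpson and M. Diehl, "Identification of a Kalman filter: Consistency of local solutions," arXiv:2601.04198.

[11] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, 2007.

[12] G. Joseph and C. R. Murthy, "A noniterative online Bayesian algorithm for the recovery of temporally correlated sparse vectors," *IEEE Trans. Signal Process.*, 2017.

[13] J. Zhan and N. Vaswani, "Time invariant error bounds for modified-CS based sparse signal sequence recovery," arXiv:1305.0842.

[14] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[15] M. Herbster and M. K. Warmuth, "Tracking the best linear predictor," *J. Mach. Learn. Res.*, 2001.

[16] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, 1989.

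[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[18] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[19] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[20] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math. Acad. Sci. Paris*, 2008.
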